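# Quasi-Equilibrium Problems for the Sum of a Weakly Monotone Multivalued Mapping and a Brezis Pseudomonotone Bifunction

Claude

*Autonomous unpublished manuscript*

**Abstract** A multivalued mapping is weakly monotone if each element of one value can be matched monotonically with *some* element of any other value. We extend the Blum–Oettli sum theorem to bounded, upper hemicontinuous, weakly monotone mappings on weakly compact convex subsets of Banach spaces. The values are convex and weak* compact, and need not be norm compact. The second summand is a Brezis pseudomonotone bifunction that vanishes on the diagonal, is bounded above in its first argument and is convex in its second. The constraint is a Browder–Fan mapping with closed fixed point set, in the weak topology. We deduce existence results for vector problems, operator inclusions, fixed points and elliptic inclusions. Examples show that monotone selections may not exist, and that pseudomonotonicity in Karamardian's sense is insufficient for the first summand. The latter answers a question of Kassay, Miholca and Vinh.

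**Keywords** Ky Fan inequality · Quasi-equilibrium problem · Weakly monotone mapping · Brezis pseudomonotonicity · Browder–Fan mapping · Point of continuity

**Mathematics Subject Classification** 49J40 · 47H04 · 47H05 · 47H10

## 1 Introduction

Two principles underlie most existence results for equilibrium problems. Fan's inequality [1] requires upper semicontinuity in a topology that makes the feasible set compact. Minty's method requires monotonicity, but continuity only along segments. In 1994, Blum and Oettli [2] combined them in a theorem for the sum of two bifunctions, one of each kind. A parallel theory rests on the pseudomonotonicity of Brezis [3, 4], and has since been developed for quasi-equilibrium problems [5, 6].

Kassay, Miholca and Vinh [7] extended the sum theorem to vector quasi-equilibrium problems with multivalued bifunctions. Their monotonicity assumption and their conclusion concern *all* elements of the values. They closed with two problems. The first is to obtain, under weaker assumptions, solutions for which only *some* element of each value satisfies the inequality. The second is to decide whether their theorem survives when the first summand is pseudomonotone in the sense of Oettli and Schläger [8].

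The monotonicity that fits the first problem is weak monotonicity. It appears in the theory of vector variational inequalities [9, 10] and, with the opposite sign, as the relaxed one-sided Lipschitz condition for differential inclusions [11]. A basic example is the identity minus a multivalued nonexpansive mapping.

The usual proofs under conditions of this type [8–10] need the sets of Minty's formulation to be closed. This is either assumed or derived from norm compactness of the values, which excludes genuinely multivalued superposition operators on $L^2(0,1)$. Rieger and Weth [12] studied inclusions with a strong form of weak monotonicity in separable Hilbert spaces, using Galerkin approximation and further hypotheses. In general, however, weak limits of solutions need not be solutions (Example 2.1), and there need not be a monotone selection (Example 2.2).

This leads to the following question. *Does the sum theorem hold for a weakly monotone mapping whose values are not norm compact, when the other summand is not monotone and the feasible set moves?*

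We prove that it does, for bounded mappings on weakly compact convex subsets of Banach spaces (Theorem 3.1 and Corollary 3.1). The weakly monotone part may also depend on the unknown through a lower order variable, as in the theorem of Leray and Lions [13]. Assuming that there is no solution, we build a continuous self-mapping of a polytope without fixed points. The construction proceeds over sets of small norm diameter, on which weak monotonicity supplies the necessary deformations.

Section 2 contains the definitions and the two examples just mentioned. Section 3 gives the main theorem, its consequences, and a negative answer to the second problem of [7].

## 2 Preliminaries

Throughout, $X$ is a real Banach space, $K\subset X$ is nonempty, convex and weakly compact, and $\Delta>0$ is an upper bound for its diameter. **Topological terms on $K$ refer to the weak topology unless the norm is mentioned.** We write $B(p,r)=\{x\in K:\|x-p\|\le r\}$.

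We call $A:K\rightrightarrows K$ a *Browder–Fan mapping* iff its values are nonempty and convex and each set $A^{-1}(y)=\{x:y\in A(x)\}$ is open. Its fixed point set is denoted by $\mathcal F(A)$.

Let $C$ be a proper convex cone with nonempty interior in a normed space $Y$, and let $G,H:K\times K\rightrightarrows Y$. The first problem of [7] asks for $\bar x\in A(\bar x)$ such that
$$G(\bar x,y)+H(\bar x,y)\not\subset-\operatorname{int}C\quad\text{for all }y\in A(\bar x).\tag{1}$$

We use the following classical facts.

**Lemma 2.1** (see [14, 15]) *Let $D$ be a nonempty weakly compact subset of a Banach space.*

(1) *Each point in the weak closure of a set $E\subset D$ is the weak limit of a sequence in $E$.*

(2) *There is $p\in D$ such that every norm neighborhood of $p$ in $D$ is a weak neighborhood of $p$ in $D$.*

**Lemma 2.2** ([16]) *Let $U$ be a nonempty compact convex set in a Hausdorff topological vector space and $V$ a convex set. Let $\phi:U\times V\to\mathbb R$ be concave and upper semicontinuous in $u$ and convex in $v$. If $\max_u\phi(u,v)\ge0$ for every $v$, then some $u$ satisfies $\phi(u,v)\ge0$ for all $v$.*

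**Definition 2.1** A bifunction $h:K\times K\to\mathbb R$ is *Brezis pseudomonotone* iff $x_n\rightharpoonup x$ and $\liminf h(x_n,x)\ge0$ imply $\limsup h(x_n,y)\le h(x,y)$ for all $y\in K$. An operator $S$ is called so iff $(x,y)\mapsto\langle S(x),y-x\rangle$ is.

A bifunction that vanishes on the diagonal and is upper semicontinuous in its first argument has this property. Adding it to a Brezis pseudomonotone bifunction preserves the property.

**Definition 2.2** Let $T:K\rightrightarrows X^*$ have nonempty, convex, weak* compact values, and put $\sigma(x,d)=\max_{u\in T(x)}\langle u,d\rangle$.

(1) $T$ is *weakly monotone* iff for all $x,y\in K$ and $u\in T(x)$ there is $v\in T(y)$ with $\langle v-u,y-x\rangle\ge0$. Equivalently, $\sigma(x,y-x)\le\sigma(y,y-x)$.

(2) $T$ is *upper hemicontinuous* iff $\limsup_{t\downarrow0}\sigma(x+t(y-x),y-x)\le\sigma(x,y-x)$ for all $x,y\in K$.

The next definition isolates the properties that we need. Its first variable is the lower order variable.

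**Definition 2.3** A function $g:K\times K\times K\to\mathbb R$ is *admissible* iff, for some $M>0$ and all $w,x,y\in K$:

(G1) $g(w,x,x)=0$, and $g(w,x,\cdot)$ is convex and $M$-Lipschitz;

(G2) $g(w,(1-t)x+ty,y)\ge(1-t)g(w,x,y)$ for $t\in[0,1]$;

(G3) $g(\cdot,\cdot,y)$ is norm upper semicontinuous on $K\times K$;

(G4) $g(\cdot,x,\cdot)$ is lower semicontinuous on $K\times K$.

If $g$ does not depend on $w$, then (G4) follows from (G1).

**Lemma 2.3** *If $T$ is bounded, weakly monotone and upper hemicontinuous, then $g(w,x,y)=\sigma(x,y-x)$ is admissible.*

*Proof* Conditions (G1) and (G4) are clear. Put $z=x+t(y-x)$ with $0<t\le1$. Then
$$\sigma(z,y-z)=(1-t)\sigma(z,y-x)\ge(1-t)\sigma(x,y-x),$$
which is (G2). If $x_n\to x$ in norm, then
$$\sigma(x_n,y-x_n)\le t^{-1}\sigma(x_n,z-x_n)+o(1)\le t^{-1}\sigma(z,z-x_n)+o(1)\to\sigma(z,y-x).$$
Letting $t\downarrow0$ gives (G3). □

The following example shows that neither the theory of Brezis nor the usual KKM argument applies directly.

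*Example 2.1* Let $X$ be a Hilbert space. Let $\Phi:K\rightrightarrows K$ have nonempty closed convex values and be nonexpansive for the Hausdorff distance. Matching nearest points shows that $T(x)=x-\Phi(x)$ is weakly monotone. The points $x$ with $\sigma(x,y-x)\ge0$ for all $y\in K$ are exactly the fixed points of $\Phi$, as one sees by taking for $y$ the projection of $x$ onto $\Phi(x)$.

Now let $\mathbb B$ be the unit ball of $\ell^2$, $K=[0,1]\times\mathbb B$ and $\Phi(s,z)=\{\|z\|/2\}\times\mathbb B$. The points $(1/2,e_n)$ are solutions, but their weak limit $(1/2,0)$ is not. Hence $\sigma(x,y-x)$ is not Brezis pseudomonotone. Moreover, the Minty sets $\{x:\sigma(y,y-x)\ge0\}$, whose intersection is the solution set, are not all closed.

Nor can one reduce to the monotone case by selection. The next construction is suggested by the distinction between convex and convexly extendable functions of simple bivectors [17].

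*Example 2.2* Let $I$ be the vertex set of the $k$-dimensional cube, with adjacency $\sim$, and let $K=\operatorname{conv}\{e_i:i\in I\}\subset\mathbb R^I$. Put $\nu_i=k^{-1/2}\sum_{j\sim i}e_j$. Let $P_i$ be the orthogonal projection onto $\operatorname{span}\{e_i,\nu_i\}$, and set
$$\omega_i(a,d)=\langle a,e_i\rangle\langle d,\nu_i\rangle-\langle a,\nu_i\rangle\langle d,e_i\rangle.$$
For $k\ge4$ and $i\ne j$ we have $\|P_iP_j\|\le\delta:=2/\sqrt k$.

Choose $\alpha\in\,]0,1[$ and $\zeta\in C^2[0,2]$ such that $\zeta=0$ on $[0,\alpha]$, $\zeta(2)=1$, and $|s\zeta'(s)|,|s^2\zeta''(s)|\le1/30$. A slowly varying function of $\log s$ will do. Take $k$ so large that $\delta\le\alpha/4$. For independent $a,d$, define
$$F(a,d)=\|a\wedge d\|+2\sum_i\zeta(\rho_i)\,\omega_i(a,d),$$
where $\rho_i$ is the sum of $\|P_iv\|^2$ over an orthonormal basis of $\operatorname{span}\{a,d\}$. Put $F(a,d)=0$ otherwise. Then $F$ is a continuous, positively homogeneous function of $a\wedge d$.

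We claim that $F(a,\cdot)$ is convex. It suffices to prove $q(0)+q''(0)\ge0$ for $q(t)=F(a,d\cos t+e\sin t)$, with $a,d,e$ orthonormal. At $t=0$,
$$\omega_i''=-\omega_i,\quad|\omega_i|\le\|P_ia\|\|P_id\|\le\rho_i/2,\quad|\omega_i'|\le\|P_ia\|\|P_ie\|,$$
$$|\rho_i'|\le2\|P_id\|\|P_ie\|,\quad|\rho_i''|\le2\|P_id\|^2+2\|P_ie\|^2.$$
With $J=\{i:\rho_i>\alpha\}$, these estimates give
$$q+q''=1+2\sum_{i\in J}\big[(\zeta\circ\rho_i)''\omega_i+2(\zeta\circ\rho_i)'\omega_i'\big]\ge1-\frac1{15}\sum_{i\in J}\big(5\|P_ie\|^2+\|P_id\|^2\big).$$
The block Gram matrix of the planes shows that $\|\sum_{i\in J}P_i\|\le1+\delta|J|$. Hence $\alpha|J|\le2(1+\delta|J|)$, so $|J|\le4/\alpha$ and $\|\sum_{i\in J}P_i\|\le2$. Thus $q+q''\ge1-12/15>0$.

Let $T(x)$ be the compact convex set with support function $F(x,\cdot)$. Then $T$ is continuous on $K$. It is weakly monotone because $F(x,y-x)=F(y,y-x)$. A monotone selection $u$ would give
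$$0\le\sum_i\sum_{j\sim i}\langle u(e_i),e_i-e_j\rangle\le\sqrt k\sum_iF(e_i,-\nu_i)=-\sqrt k\,|I|,$$
which is absurd.

The superposition operator of $T$ on the $K$-valued functions in $L^2(0,1;\mathbb R^I)$ satisfies the assumptions of Lemma 2.3, and none of its values is norm compact. It has no monotone selection either: integrating the values of one at constant functions would give a monotone selection of $T$.

## 3 Quasi-Equilibrium Problems with a Weakly Monotone Summand

We begin with three lemmas. The first is an exhaustion argument of the kind familiar from the theory of fragmentable spaces. We state it abstractly because it will be used twice.

Let $\mathcal S$ be a nonempty set, and suppose that an open set $O(s)\subset K$ is attached to each $s\in\mathcal S$. Call a closed set $F\subset K$ *absorbable* iff, for every $s\in\mathcal S$ and every closed $E\subset O(s)$, there is $s'\in\mathcal S$ with $E\cup F\subset O(s')$. Closed subsets and finite unions of absorbable sets are absorbable.

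**Lemma 3.1** *Let $Z\subset K$ be closed. If for each $p\in Z$ there is $r>0$ such that $Z\cap B(p,r)$ is absorbable, then $Z$ is absorbable.*

*Proof* Let $U$ be the set of points that have an absorbable neighborhood in $Z$. It is open in $Z$, and its compact subsets are absorbable. It suffices to prove that $D=Z\setminus U$ is empty.

Otherwise, Lemma 2.1(2) and the hypothesis give $p\in D$ and a closed neighborhood $V$ of $p$ in $Z$ such that $V\cap D$ is absorbable. Let $E\subset O(s)$ be closed. Choose $s'$, and then an open set $W$, with
$$E\cup(V\cap D)\subset W\subset\overline W\subset O(s').$$
The set $V\setminus W$ is a compact subset of $U$. So there is $s''$ with
$$O(s'')\supset\overline W\cup(V\setminus W)\supset E\cup V.$$
Thus $V$ is absorbable, contradicting $p\notin U$. □

Next we apply the classical Lipschitz regularization to the middle variable.

**Lemma 3.2** *Let $g$ be admissible, $L=M+1$, and*
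$$f(w,x,y)=\sup_{x'\in K}\big[g(w,x',y)-L\|x'-x\|\big].$$
*Then $f$ satisfies* (G1), (G2) *and* (G4)*, and is $L$-Lipschitz in $x$. Moreover, if $g(p,p,y_0)<\gamma$, then there are $s\in\,]0,1]$ and $r>0$ such that*
$$f(w,x,p+s(y_0-p))\le s\gamma\quad\text{for all }w,x\in B(p,r).$$

*Proof* Since $g(w,x',x)\le M\|x'-x\|$, we have $f(w,x,x)=0$. Convexity, the Lipschitz bounds and (G4) pass to the supremum. For (G2), test the supremum at $(1-t)x+ty$ with the points $(1-t)x'+ty$.

Take $\gamma'$ with $g(p,p,y_0)<\gamma'<\gamma$. By (G3), there is $r'>0$ such that $g(w,x',y_0)<\gamma'$ for $w,x'\in B(p,r')$. Choose $s\in\,]0,1]$ with $s(M\Delta+|\gamma'|)\le r'$, and put $y=p+s(y_0-p)$. For $w\in B(p,r')$, (G1) gives
$$g(w,x',y)-L\|x'-p\|\le s\,g(w,x',y_0)-\|x'-p\|\le s\gamma',$$
whether or not $x'\in B(p,r')$. Hence $f(w,p,y)\le s\gamma'$. Any $r\in\,]0,r']$ with $Lr\le s(\gamma-\gamma')$ is suitable. □

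The third lemma is the core of the paper.

**Lemma 3.3** *Let $g$ be admissible and $A$ a Browder–Fan mapping with $\mathcal F(A)$ closed. Let $h:K\times K\to\mathbb R$ vanish on the diagonal, be upper semicontinuous in its first argument and be convex in its second. Then there is $\bar x\in A(\bar x)$ such that*
$$g(\bar x,\bar x,y)+h(\bar x,y)\ge0\quad\text{for all }y\in A(\bar x).\tag{2}$$

*Proof* Suppose that there is no such point. Let $f$ be as in Lemma 3.2. For $(y,\eta)\in K\times\mathbb R$, the set
$$U(y,\eta)=\{w\in A^{-1}(y):\ w\notin\mathcal F(A)\ \text{ or }\ h(w,y)<\eta\}$$
is open. For each $w\in K$, the set $\tilde A(w)=\{(y,\eta):w\in U(y,\eta)\}$ is nonempty and convex.

A *test pair* is a continuous selection $(b,c):K\to K\times\mathbb R$ of $\tilde A$ such that $b(K)$ lies in the convex hull of a finite subset of $K$. A finite partition of unity provides one. To each test pair we attach the set
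$$O(b,c)=\{w\in K:\ f(w,b(w),w)>c(w)\}.$$
This is a strict form of the negation of the mixed Minty inequality used in [2] and [7, Lemma 3.1]. As $b$ has finite-dimensional range, it is continuous into the norm topology. So $O(b,c)$ is open, by (G4) and the Lipschitz property of $f$ in its middle variable.

*Step 1: no test pair has $O(b,c)=K$.* By Brouwer's theorem, $b(w)=w$ for some $w$. Then $w\in\mathcal F(A)$, and therefore $c(w)>h(w,w)=0=f(w,w,w)$.

*Step 2: each closed set $F\subset K\setminus\mathcal F(A)$ is absorbable.* By compactness, we may assume that $F\subset A^{-1}(y)\setminus\mathcal F(A)$ for one $y$. Take a continuous $t:K\to[0,1]$ equal to $1$ on $F$ and to $0$ outside that open set. Given a test pair $(b,c)$, put
$$(b',c')=(1-t)(b,c)+t\,\big(y,\,-(M+L)\Delta-1\big).$$
This is a test pair. Since $f\ge-M\Delta$, it satisfies
$$f(w,b',w)-c'\ge(1-t)\big(f(w,b,w)-c\big)+t.$$
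Here and below, functions on $K$ are evaluated at $w$. Hence $O(b',c')\supset O(b,c)\cup F$.

In Steps 3–5 we fix $p\in\mathcal F(A)$ and prove that some norm neighborhood of $p$ in $\mathcal F(A)$ is absorbable.

*Step 3: choice of the parameters.* Since $p$ does not solve (2), there are $y_0\in A(p)$, $\gamma>g(p,p,y_0)$ and $\beta>h(p,y_0)$ with $\gamma+\beta<0$. Take $s$ and $r$ from Lemma 3.2, and put
$$y=p+s(y_0-p),\qquad\eta=s\beta,\qquad\kappa=-s(\gamma+\beta)/3>0.$$
By convexity, $p\in U(y,\eta)$. After decreasing $r$, we have $B(p,r)\subset U(y,\eta)$, $2Mr\le\kappa$, and
$$f(w,x,y)+\eta\le-3\kappa\quad\text{for all }w,x\in B(p,r).\tag{3}$$
We shall show that $F=\mathcal F(A)\cap B(p,r/3)$ is absorbable.

Let $(b_0,c_0)$ be a test pair and let $E\subset O(b_0,c_0)$ be closed. The function $w\mapsto f(w,b_0,w)-c_0$ is bounded, lower semicontinuous and positive on $E$. By Urysohn's lemma, it has a continuous minorant $\varphi$ on $K$ that equals a constant $3\mu>0$ on $E$.

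Put $R=M\Delta+|\eta|$. Choose successively $\lambda_0,\theta_0\in\,]0,1]$ and $\varepsilon>0$ such that
$$\lambda_0\Delta\le r/3,\qquad\theta_0\Delta\le r/3,\qquad\theta_0R\le\kappa,\qquad\theta_0\|\varphi\|_\infty\le\lambda_0\kappa/2,$$
$$\varepsilon_1:=(L+2)\varepsilon\le\min\{\theta_0\mu,\ \lambda_0\kappa/2\}.$$
Choose continuous functions $\theta:K\to[\theta_0,1]$ and $\lambda:K\to[0,\lambda_0]$ with
$$\theta=1\text{ on }\{\varphi\ge3\mu\},\qquad\theta=\theta_0\text{ on }\{\varphi\le2\mu\},$$
$$\lambda=0\text{ on }\{\varphi\ge2\mu\},\qquad\lambda=\lambda_0\text{ on }\{\varphi\le\mu\}.$$
Finally, put $a(w)=(1-\lambda(w))w+\lambda(w)y$.

*Step 4: deformation of the test pair.* We would like to replace $b_0$ by $\theta b_0+(1-\theta)a$, but this mapping need not have finite-dimensional range. We imitate it by finitely many partial moves.

A *stage* is a triple $(b,c,\vartheta)$, where $(b,c)$ is a test pair equal to $(b_0,c_0)$ on $E$, the function $\vartheta$ is continuous with $\theta\le\vartheta\le1$, and
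$$\|b-p\|\le(\vartheta+\lambda)\Delta+r/3\quad\text{on }K,\tag{4}$$
$$f(w,b,a)-c+\lambda\eta>\vartheta(\varphi-\lambda R)-\varepsilon_1\quad\text{on }F.\tag{5}$$
By (G1), $(b_0,c_0,1)$ is a stage. We claim that some stage has $\vartheta=\theta$ on $F$. To prove this, we apply Lemma 3.1 to the set of stages, attaching to each the interior of $\{\vartheta=\theta\}$.

Let $z\in F$. Since $z\in A(z)$ and $h(z,z)=0$, we have $z\in U(z,\varepsilon)$. Choose $\delta\in\,]0,\varepsilon]$ such that
$$S:=F\cap B(z,\delta)\subset U(z,\varepsilon)\cap U(y,\eta).$$
Given any stage $(b,c,\vartheta)$ and $t\in[0,1]$, define
$$(b_t,c_t)=(1-t)(b,c)+t\big[(1-\lambda)(z,\varepsilon)+\lambda(y,\eta)\big],\qquad\vartheta_t=(1-t)\vartheta.$$
Inequality (4) is preserved, because $\|(1-\lambda)z+\lambda y-p\|\le\lambda\Delta+r/3$.

For $w\in S$, the point $b_t$ is within $t\varepsilon$ of $(1-t)b+ta$. Therefore (G2) gives
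$$f(w,b_t,a)-c_t+\lambda\eta\ \ge\ (1-t)\big[f(w,b,a)-c+\lambda\eta\big]-t(L+1)\varepsilon\ >\ \vartheta_t(\varphi-\lambda R)-\varepsilon_1.$$
The first member minus the last is lower semicontinuous in $(w,t)\in K\times[0,1]$. By compactness of $[0,1]$, it remains positive on $N\times[0,1]$ for some open set $N$ with $S\subset N\subset U(z,\varepsilon)\cap U(y,\eta)$.

Take a continuous $\chi:K\to[0,1]$ equal to $1$ on a neighborhood of $S$ and to $0$ outside $N$, and substitute
$$t(w)=\chi(w)\big(1-\theta(w)/\vartheta(w)\big).$$
Nothing changes outside $N$, or on $E$, where $\theta=\vartheta=1$. On $N$, the new pair is a convex combination of elements of $\tilde A(w)$ and satisfies the inequality in (5). Only the two vertices $z$ and $y$ have been added to the polytope. We thus obtain a stage, whose third component is $(1-\chi)\vartheta+\chi\theta$.

This component equals $\theta$ near $S$ and wherever $\vartheta=\theta$. So $S$ is absorbable with respect to stages, and Lemma 3.1 proves the claim.

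*Step 5: $F$ is absorbable with respect to test pairs.* Take a stage with $\vartheta=\theta$ on $F$, and let $w\in F$. If $\lambda(w)>0$, then $\theta(w)=\theta_0$, and (4) gives $b(w)\in B(p,r)$. In that case $|f(w,b,w)|\le2Mr\le\kappa$. Convexity and (3) yield
$$f(w,b,a)+\lambda\eta\le(1-\lambda)f(w,b,w)+\lambda\big[f(w,b,y)+\eta\big]\le f(w,b,w)-2\lambda\kappa.$$
The same inequality is trivial if $\lambda(w)=0$. In both cases $\lambda\theta R\le\lambda\kappa$, so (5) implies
$$f(w,b,w)-c>\theta\varphi+\lambda\kappa-\varepsilon_1.$$
If $\varphi(w)\ge\mu$, the right-hand side is at least $\theta_0\mu-\varepsilon_1\ge0$. Otherwise it is at least $\lambda_0\kappa/2-\varepsilon_1\ge0$. Hence $F\subset O(b,c)$. Also $E\subset O(b,c)$, since the pair is unchanged on $E$.

*Step 6: conclusion.* By Lemma 3.1, there is a test pair with $\mathcal F(A)\subset O(b,c)$. Choose an open set $W$ with $\mathcal F(A)\subset W\subset\overline W\subset O(b,c)$. Step 2, applied to $K\setminus W$, gives a test pair whose attached set is $K$. This contradicts Step 1. □

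Our main result follows.

**Theorem 3.1** *Let $K$ be a nonempty weakly compact convex subset of a Banach space. Let $A:K\rightrightarrows K$ be a Browder–Fan mapping with $\mathcal F(A)$ closed, both in the weak topology. Assume that*

(1) *$g:K\times K\times K\to\mathbb R$ is admissible;*

(2) *$h:K\times K\to\mathbb R$ vanishes on the diagonal and is convex in its second argument;*

(3) *$h$ is Brezis pseudomonotone, and $h(\cdot,y)$ is bounded above for each $y\in K$.*

*Then there is $\bar x\in A(\bar x)$ such that*
$$g(\bar x,\bar x,y)+h(\bar x,y)\ge0\quad\text{for all }y\in A(\bar x).$$

*Proof* Let $\bar h(x,y)=\inf_V\sup_{w\in V}h(w,y)$, where $V$ runs through the neighborhoods of $x$. This bifunction is real-valued, upper semicontinuous in $x$ and convex in $y$, and $\bar h\ge h$.

If $\bar h(x,x)>0$, Lemma 2.1(1) gives $w_n\rightharpoonup x$ with $\inf_nh(w_n,x)>0$. This contradicts Definition 2.1 with $y=x$. So $\bar h$ vanishes on the diagonal, and Lemma 3.3 provides a solution $\bar x$ of (2) with $\bar h$ in place of $h$.

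Fix $y\in A(\bar x)$, and put $\gamma=g(\bar x,\bar x,y)$ and $y_t=\bar x+t(y-\bar x)$. Then $\bar h(\bar x,y_t)\ge-t\gamma$ for $t\in\,]0,1[$. For each such $t$, every neighborhood of $\bar x$ therefore contains a point $w$ with
$$h(w,\bar x)\le t^2,\qquad(1-t)h(w,\bar x)+t\,h(w,y)\ge h(w,y_t)\ge-t\gamma-t^2.$$
By Lemma 2.1(1), applied in $K\times[0,1]$, some sequence of such pairs $(w_n,t_n)$ converges weakly to $(\bar x,0)$. Since $h(\cdot,y)$ is bounded above, $\liminf h(w_n,\bar x)\ge0$. Also $h(w_n,y)\ge-\gamma-2t_n$. Brezis pseudomonotonicity gives $h(\bar x,y)\ge-\gamma$. □

Combining the theorem with Lemmas 2.2 and 2.3 answers the question of Sect. 1.

**Corollary 3.1** *Let $A$ and $h$ be as in Theorem 3.1. Let $T:K\rightrightarrows X^*$ be bounded, weakly monotone and upper hemicontinuous, with nonempty convex weak\* compact values. Then there are $\bar x\in A(\bar x)$ and $u\in T(\bar x)$ such that*
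$$\langle u,y-\bar x\rangle+h(\bar x,y)\ge0\quad\text{for all }y\in A(\bar x).$$

We turn to problem (1). As in [7], a mapping $\Psi:K\rightrightarrows Y$ is a *lower $C$-mapping* iff
$$\Psi(tx+(1-t)y)\subset t\Psi(x)+(1-t)\Psi(y)-C\quad\text{for all }x,y\in K,\ t\in[0,1].$$
It is *$-C$-upper semicontinuous* iff, for each $x_0$ and each open $V\supset\Psi(x_0)$, we have $\Psi(x)\subset V-C$ for $x$ near $x_0$.

**Corollary 3.2** *Let $A$ be as in Theorem 3.1, and let $G,H:K\times K\rightrightarrows Y$ have nonempty weakly compact values. Assume that, for all $x,y\in K$,*

(1) *$0\in G(x,x)\subset-C$ and $0\in H(x,x)\subset-C$;*

(2) *$G(x,\cdot)$ and $H(x,\cdot)$ are lower $C$-mappings, and $G(x,\cdot)$ is Lipschitz for the Hausdorff distance, uniformly in $x$;*

(3) *$(1-t)G(x,y)\subset G((1-t)x+ty,y)-C$ for $t\in[0,1]$;*

(4) *$G(\cdot,y)$ is $-C$-upper semicontinuous for the norm topology of $K$, and $H(\cdot,y)$ is so for the weak topology.*

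*Then problem* (1) *has a solution.*

*Proof* Choose $\ell\in Y^*$ that is nonnegative on $C$ and positive on $\operatorname{int}C$. The functions $g(w,x,y)=\max\ell(G(x,y))$ and $h(x,y)=\max\ell(H(x,y))$ satisfy the assumptions of Theorem 3.1. At the resulting point $\bar x$, each set $G(\bar x,y)+H(\bar x,y)$ with $y\in A(\bar x)$ contains an element on which $\ell$ is nonnegative. □

*Remark 3.1* Suppose that $G(x,y)=\{\Lambda(y-x):\Lambda\in T(x)\}$, where $T(x)$ is a set of bounded linear operators from $X$ to $Y$. Then (3) follows from weak $C$-monotonicity: for each $\Lambda\in T(x)$ there is $\Lambda'\in T(y)$ with $(\Lambda'-\Lambda)(y-x)\in C$. The operators need not be compact, and the sets $T(x)$ need not be norm compact.

A monotone summand without any Lipschitz bound can be added. With $g=0$ and $A\equiv K$, the next result contains the Blum–Oettli theorem for weakly compact convex sets in Banach spaces.

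**Corollary 3.3** *In addition to the assumptions of Theorem 3.1, let $k:K\times K\to\mathbb R$ satisfy $k(x,x)=0$ and $k(x,y)+k(y,x)\le0$. Let $k$ be upper semicontinuous along segments in its first argument, and convex and lower semicontinuous in its second. Then the conclusion holds with $h+k$ in place of $h$.*

*Proof* Let $\tilde k(x,y)$ be the infimum of $-\sum_i\alpha_ik(y_i,x)$ over all representations of $y$ as a convex combination $\sum_i\alpha_iy_i$ in $K$. Then
$$k(x,y)\le\tilde k(x,y)\le-k(y,x),$$
and $\tilde k$ is upper semicontinuous in $x$ and convex in $y$. Apply Theorem 3.1 to $h+\tilde k$. For $y\in A(\bar x)$ and $y_t=\bar x+t(y-\bar x)$ with $0<t<1$, convexity gives
$$0\le g(\bar x,\bar x,y_t)+h(\bar x,y_t)-k(y_t,\bar x)\le t\Big[g(\bar x,\bar x,y)+h(\bar x,y)+\frac{k(y_t,y)}{1-t}\Big].$$
Divide by $t$ and let $t\downarrow0$. □

By exact penalization, we can also treat the Mosco continuous constraints usual for quasi-variational inequalities (cf. [5]).

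**Corollary 3.4** *Let $g$ and $h$ be as in Theorem 3.1, with $h(x,\cdot)$ $M'$-Lipschitz for all $x$. Let $Q:K\rightrightarrows K$ have nonempty convex values and a weakly closed graph. Suppose that $x_n\rightharpoonup x$ and $y\in Q(x)$ imply $\operatorname{dist}(y,Q(x_n))\to0$. Then the conclusion of Theorem 3.1 holds with $Q$ in place of $A$.*

*Proof* Fix $\tau>M+M'$ and put
$$h_1(x,y)=\tau\big[\operatorname{dist}(y,Q(x))-\operatorname{dist}(x,Q(x))\big].$$
This bifunction vanishes on the diagonal and is convex in $y$. By the assumptions on $Q$, it is sequentially upper semicontinuous in $x$, hence upper semicontinuous by Lemma 2.1(1). Apply Theorem 3.1 to $h+h_1$ with $A\equiv K$. Testing with a point of $Q(\bar x)$ nearest to $\bar x$ gives $(M+M'-\tau)\operatorname{dist}(\bar x,Q(\bar x))\ge0$. So $\bar x\in Q(\bar x)$, and $h_1(\bar x,\cdot)$ vanishes on $Q(\bar x)$. □

The next two results extend the surjectivity theorem of Brezis [3] and the fixed point theorem of Markin [18] for self-mappings with compact convex values.

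**Corollary 3.5** *Let $X$ be reflexive. Let $T:X\rightrightarrows X^*$ be weakly monotone and upper hemicontinuous, with nonempty closed convex values, and let $S:X\to X^*$ be Brezis pseudomonotone. Suppose that both are bounded on bounded sets, and that*
$$\inf_{u\in T(x)}\frac{\langle u+S(x),x\rangle}{\|x\|}\to\infty\quad\text{as }\|x\|\to\infty.$$
*Then $T+S$ is surjective.*

*Proof* Given $\ell\in X^*$, apply Corollary 3.1 on a large ball $K$ centered at $0$, with $A\equiv K$ and $h(x,y)=\langle S(x)-\ell,y-x\rangle$. Testing with $y=0$ and using coercivity shows that $\bar x$ is not on the boundary sphere. Hence $u+S(\bar x)=\ell$. □

**Corollary 3.6** *Let $X$ be a Hilbert space, and let $\Phi:K\times K\rightrightarrows K$ have nonempty closed convex values. Suppose that, for the Hausdorff distance on the values, each $\Phi(w,\cdot)$ is nonexpansive and each $\Phi(\cdot,x)$ is continuous on $K$ with its weak topology. Then $\bar x\in\Phi(\bar x,\bar x)$ for some $\bar x\in K$.*

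*Proof* The function $g(w,x,y)=\max_{u\in\Phi(w,x)}\langle x-u,y-x\rangle$ is admissible. Apply Theorem 3.1 with $h=0$ and $A\equiv K$, and test with the projection of $\bar x$ onto $\Phi(\bar x,\bar x)$. □

Our last application is a theorem of Leray–Lions type [13].

**Corollary 3.7** *Let $\Omega\subset\mathbb R^n$ be open and bounded. Let $\mathcal A:\mathbb R\times\mathbb R^n\rightrightarrows\mathbb R^n$ be Hausdorff continuous, with nonempty compact convex values, and weakly monotone in its second argument. Suppose that there are $c_1,c_2>0$ with*
$$|q|\le c_1(1+|\xi|),\qquad q\cdot\xi\ge c_2|\xi|^2-c_1\quad\text{whenever }q\in\mathcal A(s,\xi).$$
*Then for each $\ell\in H^{-1}(\Omega)$ there are $u\in H_0^1(\Omega)$ and $q\in L^2(\Omega;\mathbb R^n)$ such that $-\operatorname{div}q=\ell$ and $q\in\mathcal A(u,\nabla u)$ almost everywhere.*

*Proof* Let $K$ be a large ball in $H_0^1(\Omega)$ centered at $0$. The measurable selections of $\mathcal A(w,\nabla u)$ form a nonempty weakly compact convex subset of $L^2$. Let $g(w,u,v)$ be the maximum of $\int_\Omega q\cdot\nabla(v-u)$ over this set. By measurable selection, the maximum may be taken pointwise. This gives (G1) and (G2).

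If $w_j\to w$ in $L^2$ and $u_j\to u$ in $H_0^1$, then Vitali's theorem shows that the Hausdorff distance between $\mathcal A(w_j,\nabla u_j)$ and $\mathcal A(w,\nabla u)$ tends to zero in $L^2$. Hence $g(w_j,u_j,\cdot)\to g(w,u,\cdot)$ uniformly on $K$. Together with Rellich's theorem, this gives (G3) and (G4).

Apply Theorem 3.1 with $A\equiv K$ and $h(u,v)=-\langle\ell,v-u\rangle$, and then Lemma 2.2. The conclusion follows by coercivity, as in Corollary 3.5. □

Finally, we consider the second problem of [7]. For a real single-valued bifunction, pseudomonotonicity in the sense of [8] is Karamardian's condition: $G(x,y)\ge0$ implies $G(y,x)\le0$.

*Example 3.1* Let $K$ be a convex set whose projection onto its first two coordinates is $K_0=\{(x_1,x_2):x_1^2\le x_2\le1\}$. Suppose that $\rho:K\to[0,1]$ satisfies, at all points with $x_2=x_1^2$,
$$\rho(x)=1\ \text{ if }x_1>0,\qquad\rho(x)=0\ \text{ if }x_1\le0.\tag{6}$$
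Put $A\equiv K$ and
$$G(x,y)=(1+2\rho(x))(y_1-x_1),\qquad H(x,y)=-2(y_1-x_1)+(y_2-x_2).$$
Then $G(x,y)$ and $-G(y,x)$ have the same sign, so $G$ is pseudomonotone. A solution $x$ for $G+H$ would minimize $(2\rho(x)-1)y_1+y_2$ over $K$. This forces $x_2=x_1^2$ and $x_1=\frac12-\rho(x)$, contrary to (6). There is therefore no solution in either of the following cases.

(1) Take $K=K_0$, $\rho(0)=0$ and $\rho(x)=2(x_1^+)^2x_2/(x_1^4+x_2^2)$ for $x\ne0$. Then $\rho$ is continuous on every segment of $K$. With $Y=\mathbb R$, $C=\mathbb R_+$ and $D=K$, all assumptions of [7, Theorem 3.1] hold except essential quasimonotonicity. That assumption thus cannot be replaced by pseudomonotonicity.

(2) Let $\gamma:[-1,1]\to\ell^2$ vanish on $[-1,0]$ and join the points $\gamma(1/n)=e_n$ by arcs of great circles. This curve is weakly continuous. Let $K\subset\mathbb R^2\times\ell^2$ be the closed convex hull of the points $(s,s^2,\gamma(s))$, and put $\rho(x)=\|x_3\|^2$. Every point of $K$ is the average of these points with respect to a probability measure on $[-1,1]$. The equality $x_2=x_1^2$ forces this measure to be a point mass, so (6) holds. Here $G$ is a continuous polynomial satisfying (G1), (G3) and (G4). Hence (G2) cannot be replaced by pseudomonotonicity in Theorem 3.1 either.

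## 4 Conclusions

On weakly compact convex subsets of Banach spaces, a bounded, upper hemicontinuous, weakly monotone mapping with convex weak* compact values can take the place of the monotone summand in the Blum–Oettli theorem. This remains true with a Brezis pseudomonotone second summand, a lower order variable and a moving feasible set, under the assumptions of Theorem 3.1. Corollary 3.2 gives an existence result for the first problem of [7], and Example 3.1 settles the second in the negative.

Our results do not contain [7, Theorem 3.1], which concerns a stronger notion of solution in general topological vector spaces. The proof uses points of weak-to-norm continuity and the Lipschitz bound in (G1). We do not know whether that bound can be removed.
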